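# A CONTINUUM OF INCOMPATIBLE MEMORYLESS BANDIT POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bandit policies which sample an arm $t$ times, use this sample to decide how long to keep the arm, and then forget it. Peköz found two rules, one optimal when $t$ is held at a large value and one optimal when $t$ grows at every switch, each of which can be the worst possible when used in the other way. We show that these two ways of playing are the ends of a continuum. Every point of the continuum has an explicit optimal rule, but no rule whose holding times grow exponentially, at a rate depending on the rewards, is optimal at two different points. The conflict can be avoided with subexponential growth. We also find all the optimal policies of product form.

*Keywords:* Multiarmed bandit problem; average reward; memoryless policy; large deviations

AMS 2020 Subject Classification: Primary 62L05; Secondary 60F10; 60F15

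## 1. Introduction

We study a finite or infinite collection of arms, each paying independent and identically distributed (i.i.d.) nonnegative rewards with an unknown distribution. The player wants the largest possible long-run average reward, but can carry nothing about past rewards from one arm to the next. A natural way to play is to pull a random arm $t$ times and then keep it for about $T$ further pulls, where $T$ is a function of the observed rewards $R_1,\dots,R_t$.

Policies without memory were studied for Bernoulli arms in [5], and for general rewards by Peköz [12], who found a peculiarity. The rule $T=\prod_j(1+R_j)$ is nearly optimal if $t$ is large and fixed, but can be the worst possible if $t$ is increased after every arm. For $T=\prod_j e^{R_j}$ it is the other way around. We ask whether this is an accident of the two formulas, and what happens between the two ways of playing.

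Suppose that about $\kappa^t$ arms are tried at each value of $t$, so that the policies of [12] correspond to $\kappa=1$ and $\kappa=\infty$. We show that every exponentially growing rule which is optimal for one value of $\kappa$ can be the worst possible for every other value. The rule need not be a product, nor even continuous, monotone, or symmetric. For each $\kappa$ we construct an optimal rule, and for $\kappa>1$ we show that its form is essentially forced by its behavior on constant rewards.

The closest related work concerns sums of exponentially many random products. These have the phase transition of Derrida's random energy model [4], and their limit theory is developed in [1] and [8]. That theory describes the time a given product rule spends on a given arm. Here the rule is arbitrary, and the question is whether it can rank all reward distributions by their means. Bandit algorithms with small memory, as in [9], retain reward estimates across switches and so address a different problem.

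The reason for the conflict is easy to describe. Among $\kappa^t$ samples we see events of probability as small as $\kappa^{-t}$, and exponential holding times allow such events to account for most of the pulls. A larger $\kappa$ brings rarer samples into view, and these let a poor arm imitate a good one.

The results are stated in Section 2 and proved in Section 3.

## 2. Main results

As in [12], the means $\mu_i$ and the variances of the arms are uniformly bounded, $I$ is an arm drawn from a given distribution $\pi$, and $\mu^*$ and $\mu_*$ are the essential supremum and infimum of $\mu_I$. For a pair of arms, $\pi$ is uniform.

A *rule* is a sequence of Borel functions $T_t:[0,\infty)^t\to[0,\infty)$. A *visit at level $t$* selects an arm according to $\pi$, pulls it $t$ times, and continues until it has been pulled
$$L_t=t+\lfloor T_t(R_1,\dots,R_t)\rfloor$$
times in all. Different visits are independent. A rule can be used in the following ways.

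**Policy A.** Make every visit at the same level $t$, and let $r_t^{\mathrm A}$ be the long-run average reward.

**Policy B($n$).** Given a nondecreasing sequence $n=(n_t)$ of positive integers, make $n_1$ visits at level 1, then $n_2$ visits at level 2, and so on.

Policy B of [12] is the case $n_t\equiv1$. Policy B($n$) is *optimal* if its average reward converges almost surely to $\mu^*$. For Policy A, all statements about limits of the average reward, including optimality, refer to $r_t^{\mathrm A}$ as $t\to\infty$. A rule is *universal* under a policy if it makes the policy optimal for every set of arms.

The *patience* of Policy B($n$) is
$$\kappa=\lim_{t\to\infty}n_t^{1/t}\in[1,\infty],$$
when the limit exists. Policy A is assigned patience $\infty$. We call a rule *exponential* if
$$G(x)=\lim_{t\to\infty}L_t(x,\dots,x)^{1/t}$$
exists and is finite for every $x>0$, and $G$ is not constant. This condition involves only constant samples. The two rules of [12] have $G(x)=1+x$ and $G(x)=e^x$.

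**Theorem 2.1.** *Suppose that an exponential rule is universal under one policy, and is then used under a second policy with a different patience.*

(a) *There is a pair of arms, one constant and one taking two values, on which the average reward of the second policy almost surely has lower limit $\mu_*$. The ratio $\mu_*/\mu^*$ can be made arbitrarily small. If the second patience is finite, the lower limit is a limit.*

(b) *If either patience is 1 and $G$ is not constant on $(0,1)$, it suffices to assume that the first policy is optimal for rewards in $[0,1]$. The conclusion then holds for a pair with rewards in $[0,1]$ and $\mu_*<\mu^*$, without the claim about the ratio.*

We next show that every patience has its own rule. For a distribution $Q$ with finite support in $[0,\infty)$, let
$$\Psi_\kappa(Q)=\sup_{s\ge0}\Big\{\exp\Big(\int\ln(1+s+x)\,Q(dx)\Big)-\kappa s\Big\}.$$
Here and below, if the coefficient of $s$ is infinite we allow only $s=0$ and read their product as 0.

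**Theorem 2.2.** *Let Policy B($n$) have patience $\kappa$.*

(a) *Put $\kappa_t=(t^4n_t)^{1/t}$ if $\kappa<\infty$, and $\kappa_t=\infty$ otherwise. The rule*
$$T_t=\Big(\sup_{s\ge0}\Big\{\prod_{j=1}^t(1+s+R_j)^{1/t}-\kappa_t s\Big\}\Big)^t \tag{2.1}$$
*has $G(x)=1+x$ and is universal under Policy B($n$).*

(b) *Suppose that $\kappa>1$. Consider any rule which is symmetric in the rewards, has $G(x)=1+x$, and is universal under Policy B($n$). If $Q$ has finite support $A$ with $|A|\ge2$, then*
$$\limsup L_t(r)^{1/t}=\Psi_\kappa(Q),$$
*where the upper limit is taken as $t\to\infty$ and the empirical distribution of $r\in A^t$ tends to $Q$.*

When $\kappa=\infty$, the rule (2.1) is $\prod_j(1+R_j)$. By Theorem 2.1, each rule (2.1) can be the worst possible at every patience but its own. The next theorem shows that products work only at the two ends of the continuum.

**Theorem 2.3.** *Let $f:[0,\infty)\to[0,\infty)$ be Borel, and consider any Policy B($n$), whether or not its patience exists. The rule $T_t=\prod_{j\le t}f(R_j)$ is universal if and only if, for some $a\ge1$ and $c>0$, either*

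(a) *$f(x)=a+cx$ and $n_t^{1/t}\to\infty$, or*

(b) *$f(x)=ae^{cx}$ and $n_t$ is bounded.*

In particular, Policy B of [12] with $f(x)=e^x$ ceases to be optimal for some arms if $n_t\to\infty$, however slowly.

Finally, exponential growth is the exact threshold for the peculiarity. Every sequence which is $o(t)$ is dominated by a function $\alpha$ of the following kind.

**Theorem 2.4.** *Let $\alpha:[0,\infty)\to[0,\infty)$ be concave, with $\alpha(0)=0$, $\alpha(t)/t\to0$, and $\alpha(t)/\ln t\to\infty$. Put $M_t=(t/\alpha(t))^{1/4}$. The rule*
$$T_t=\Big(1+\frac1t\sum_{j=1}^t\min(R_j,M_t)\Big)^{\alpha(t)}$$
*is universal under Policy A and under every Policy B($n$).*

**Remark 2.1.** The function $\Psi_\kappa$ is known in another role. Up to the factor $\kappa$, it is the dual form of a relative entropy, or empirical likelihood, lower confidence bound for a mean; see [6] and [11]. In [13] such bounds are characterized as the least conservative ones with a prescribed error exponent. The estimate (3.4) below is a version of the universal portfolio bound [2], which is applied to confidence bounds in [10]. What is new here is that this statistic makes the exponential growth rate of the time spent on an arm depend only on its mean, and that this property characterizes it.

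## 3. The proofs

Given $0\le b<g<\mu^*$, we follow [12] in dividing the arms by their means, calling an arm *bad* if its mean is at most $b$ and *good* if its mean exceeds $g$. Subtracting from each reward the mean of the arm that paid it gives martingale differences with bounded variances, and their average tends to 0 almost surely. Hence Policy B($n$) is optimal if and only if, for every $b$, the fraction of pulls given to bad arms tends to 0 almost surely. For Policy A, the renewal-reward theorem gives $r_t^{\mathrm A}=\mathrm E[\mu_IL_t]/\mathrm E[L_t]$ when $\mathrm E[L_t]<\infty$.

'Eventually' will mean almost surely for all large $t$. Suppose that each visit at level $t$ has some property with probability $p_t$. The Borel–Cantelli lemma, with the inequalities of Chebyshev and Markov, gives the following facts.

**(F1)** If $\sum_t1/(n_tp_t)<\infty$, then eventually at least $n_tp_t/2$ visits at level $t$ have the property. This also holds along a fixed subsequence of levels.

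**(F2)** If $\liminf p_t>0$, then eventually some visit at a level in $[t-\sqrt t,t]$ has the property.

**(F3)** Any nonnegative random variables $Z_t$ eventually satisfy $Z_t\le t^2\mathrm E[Z_t]$.

For a pair of arms, let $V_t(\nu)$ be the number of pulls given at level $t$ to the arm with reward distribution $\nu$, and let $U_t(\nu)=\sum_{\ell\le t}V_\ell(\nu)$. The joint distribution of these variables does not depend on the other arm. We denote the arm with constant reward $x$ by $x$.

### 3.1. Proof of Theorem 2.1

If Policy B($n$) has a patience $\kappa$, then almost surely
$$(U_t(x)/n_t)^{1/t}\to G(x). \tag{3.1}$$
The upper bound holds because $n_t$ is nondecreasing and $G\ge1$. The lower bound follows from (F1) if $\kappa>1$, and from (F2) if $\kappa=1$. By comparing two constant arms, we see that universality forces $G$ to be nondecreasing. The same is true for Policy A.

**Lemma 3.1.** *Let an exponential rule be universal under a Policy B($n$) which has a patience. If $\nu$ has finite support and its mean $\mu>0$ is a continuity point of $G$, then almost surely $(U_t(\nu)/n_t)^{1/t}\to G(\mu)$. If also $G(\mu)>1$, there are random levels $\ell=\ell(t)\le t$ such that, almost surely,*
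$$\ell/t\to1\quad\text{and}\quad(V_\ell(\nu)/n_\ell)^{1/\ell}\to G(\mu).$$

*Proof.* Pair $\nu$ with a constant arm $x$. Optimality implies that eventually $U_t(\nu)\ge U_t(x)$ if $x<\mu$, and $U_t(\nu)\le U_t(x)$ if $x>\mu$. The first claim follows from (3.1) on letting $x\to\mu$.

Now let $\ell$ maximize $V_\ell(\nu)$ over $\ell\le t$. Then $\ell\to\infty$, and
$$G(\mu)^{t+o(t)}=\frac{U_t(\nu)}{tn_t}\le\frac{V_\ell(\nu)}{n_\ell}\le\frac{U_\ell(\nu)}{n_\ell}=G(\mu)^{\ell+o(\ell)},$$
which gives the second claim. ∎

The next lemma says that extra patience lets an arm imitate another arm with any given mean. Primes refer to the more patient policy. If this is Policy A, read $V'_t(\nu')/n'_t$ as $\mathrm E_{\nu'}[L_t]$.

**Lemma 3.2.** *Let two policies with patiences $\kappa<\kappa'$ use the same rule and be run independently. For any $\mu,\mu',\eta>0$ there are distributions $\nu,\nu'$ on a set $\{0,M\}$, with means $\mu,\mu'$, such that eventually*
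$$\frac{V_t(\nu)}{n_t}\le e^{\eta t}\,\frac{V'_t(\nu')}{n'_t}.$$

*Proof.* Decreasing $\eta$ if necessary, choose $d$ with $\ln\kappa<d<d+\eta<\ln\kappa'$. For $M>\max(\mu,\mu')$, the means determine $\nu$ and $\nu'$. For $\delta>0$, put
$$\rho=\Big(\int\Big(\frac{d\nu}{d\nu'}\Big)^{1+1/\delta}d\nu'\Big)^{\delta}.$$
The likelihood ratio is $\mu/\mu'$ at $M$, which has $\nu'$-probability $\mu'/M$, and it is $(M-\mu)/(M-\mu')$ at 0. Thus $\rho\to1$ as $M\to\infty$, and we can choose $\delta$ and then $M$ so that
$$\eta_0:=\delta d+\ln\rho<\eta. \tag{3.2}$$

Define
$$q_t(v)=\max\{u:\mathrm P_\nu(L_t\ge u)\ge v\},\qquad D_t=\max_{e^{-dt}\le v\le1}v\,q_t(v).$$
The maxima exist because $L_t$ takes finitely many values. Since $\sum_tn_te^{-dt}<\infty$, eventually no visit to $\nu$ at level $t$ is longer than $q_t(e^{-dt})$. Also,
$$\mathrm E_\nu[\min(L_t,q_t(e^{-dt}))]=\int_0^1q_t(\max(v,e^{-dt}))\,dv\le(1+dt)D_t.$$
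By (F3), eventually
$$V_t(\nu)/n_t\le t^2(1+dt)D_t. \tag{3.3}$$

Let $v$ attain the maximum in $D_t$, and let $E=\{L_t\ge q_t(v)\}$. This event depends on only $t$ rewards, so Hölder's inequality gives
$$\mathrm P_{\nu'}(E)\ge\rho^{-t}\,\mathrm P_\nu(E)^{1+\delta}\ge\rho^{-t}v^{1+\delta}\ge ve^{-\eta_0t}.$$
The last quantity is at least $e^{-(d+\eta)t}$, so (F1) applies to the more patient policy. Eventually
$$V'_t(\nu')/n'_t\ge\tfrac14\,\mathrm P_{\nu'}(E)\,q_t(v)\ge\tfrac14e^{-\eta_0t}D_t.$$
For Policy A this inequality is immediate. Combining it with (3.2) and (3.3) proves the lemma. ∎

To prove (a), choose $0<x_1<x_2$ and $\eta>0$ with $e^\eta G(x_1)<G(x_2)$. Choose continuity points $\mu'\in(0,x_1)$ and $\mu>x_2$ of $G$, and take $\nu,\nu'$ from Lemma 3.2. We may take $\mu'$ arbitrarily small and $\mu$ arbitrarily large.

Suppose first that the rule is universal under the more patient policy. Pairing $\nu'$ with $x_1$ shows that $V'_t(\nu')/n'_t\le G(x_1)^te^{o(t)}$. Lemma 3.2 then gives
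$$U_t(\nu)\le n_t(e^\eta G(x_1))^te^{o(t)}.$$
Run the less patient policy on the pair $(\nu,x_2)$. Its patience is finite, so $n_{t+1}/n_t=e^{o(t)}$, and (3.1) gives $U_{t+1}(\nu)/U_t(x_2)\to0$. The average reward therefore converges to $x_2$, although the other arm has mean $\mu>x_2$.

Suppose next that the rule is universal under the less patient policy. Along the levels $\ell=\ell(t)$ of Lemma 3.1, Lemma 3.2 gives
$$V'_\ell(\nu')/n'_\ell\ge(e^{-\eta}G(x_2))^\ell e^{o(\ell)}.$$
Run the more patient policy on the pair $(\nu',x_1)$. By (3.1), $U'_\ell(x_1)/V'_\ell(\nu')\to0$, so the average reward at the ends of these levels tends to $\mu'<x_1$. For Policy A, the renewal-reward formula similarly gives $r_\ell^{\mathrm A}\to\mu'$. If $\kappa'<\infty$, then $n'_{t+1}/n'_{\ell(t)}=e^{o(t)}$. In that case $U'_{t+1}(x_1)/U'_t(\nu')\to0$, and the average reward converges to $\mu'$. This proves (a).

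For (b), the less patient policy has $\kappa=1$. The monotonicity of $G$ and Lemma 3.1 remain valid on $(0,1)$ for rewards in $[0,1]$. Take a compact subinterval of $(0,1)$ over which $\ln G$ increases by some $c>0$, and divide it into $m$ equal parts. On one part $[x_1,x_2]$, the increase is at least $c/m$. Choose continuity points $\mu'<x_1$ and $\mu>x_2$ with $\mu-\mu'<2/m$.

In the proof of Lemma 3.2, take $M=1$, $\delta=1$, $d=m^{-2}$, and $\eta=c/(2m)$. Then
$$\rho=1+\frac{(\mu-\mu')^2}{\mu'(1-\mu')}=1+O(m^{-2}).$$
For large $m$ we have both (3.2) and $d+\eta<\ln\kappa'$. The rest of the argument is unchanged. ∎

### 3.2. Proof of Theorem 2.2

Put $\lambda=\ln\kappa$. For a reward $X$ with distribution $\nu$, write $Y=1+X$ and $y=\mathrm E[Y]$, and write $Y_j=1+R_j$. For $s\ge0$, let $Q_s$ have density $(Y+s)/(y+s)$ with respect to $\nu$. With $K$ denoting relative entropy, put
$$h(s)=K(Q_s\|\nu)=\mathrm E\Big[\varphi\Big(1+\frac{Y-y}{y+s}\Big)\Big],\qquad\varphi(u)=u\ln u-u+1.$$
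The function $\varphi$ strictly increases as $u$ moves away from 1, and $0\le\varphi(u)\le(u-1)^2$. Thus $h$ is finite and continuous, tends to 0 at infinity, and is strictly decreasing unless $X$ is constant.

**Part (a).** Since $\kappa_t\ge1$, we have $T_t(x,\dots,x)=(1+x)^t$. The case $\kappa=\infty$ is contained in Theorem 2.3, whose proof is independent of this one, so assume that $\kappa<\infty$.

We first bound the time spent on bad arms. Let $\beta=1+b$, let $e_k$ be the $k$th elementary symmetric polynomial, and define
$$H=\sum_{k=0}^t\binom tk^{-1}\beta^{t-k}e_k(Y_1,\dots,Y_t).$$
Since $\binom tk\theta^k(1-\theta)^{t-k}\le1$ for $0\le\theta\le1$, expanding the product gives
$$\prod_{j=1}^t\big((1-\theta)\beta+\theta Y_j\big)\le H. \tag{3.4}$$
For a bad arm, $\mathrm E[H]\le(t+1)\beta^t$. By (F3), the sum of $H$ over all visits to bad arms at level $t$ is eventually at most $t^4n_t\beta^t=(\kappa_t\beta)^t$.

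Each of these visits then has $H^{1/t}\le\kappa_t\beta$. Taking $\theta=\beta/(\beta+s)$ in (3.4), we get
$$\prod_{j=1}^t(Y_j+s)^{1/t}\le H^{1/t}\Big(1+\frac s\beta\Big)\le H^{1/t}+\kappa_ts\quad\text{for all }s\ge0.$$
Hence $T_t\le H$ on each of them. The number of pulls given to bad arms through level $t$ is therefore at most
$$n_t(1+b)^te^{o(t)}. \tag{3.5}$$

Now put $z=1+g$, and consider a good arm, so that $y>z$. Suppose first that $\kappa>1$. There is an $s\ge0$ such that
$$h(s)<\lambda\quad\text{and}\quad e^{h(s)}(y+s)-\kappa s>ze^{h(s)}.$$
Indeed, we can take $s=0$ if $h(0)<\lambda$, and otherwise take $s$ slightly larger than the root of $h(s)=\lambda$. Choose rationals $h_1<h(s)<h_2<\lambda$ such that $e^{h_1}(y+s)-\kappa s>ze^{h_2}$, and consider the event
$$h_1<\frac1t\sum_{j=1}^t\ln\frac{Y_j+s}{y+s}<h_2.$$
Its probability under $Q_s$ tends to 1. On it, the likelihood ratio of the sample under $Q_s$ against $\nu$ is at most $e^{h_2t}$. Since $\kappa_t\to\kappa$, there is a $t_0$ such that
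$$\mathrm P_\nu\big(T_t\ge(ze^{h_2})^t\big)\ge\tfrac12e^{-h_2t}\quad\text{for }t\ge t_0.$$
There are only countably many pairs $(h_2,t_0)$, so one pair works for a set of good arms of positive $\pi$-measure. By (F1), good arms eventually receive at least a constant times $n_tz^t$ pulls at level $t$.

If $\kappa=1$, we use instead
$$e^{\mathrm E[\ln(Y+s)]}-s\ge s\,\mathrm E[\ln(1+Y/s)]\to y\quad\text{as }s\to\infty.$$
Fixing a large $s$ and applying the law of large numbers shows that $\mathrm P_\nu(T_t\ge z^t)\to1$ for every good arm. By dominated convergence and (F2), good arms eventually receive at least $z^{t-\sqrt t}$ pulls through level $t$.

In both cases, good arms receive at least $n_t(1+g)^te^{o(t)}$ pulls through level $t$. Comparing this with (3.5) at level $t+1$, and using $n_{t+1}/n_t=e^{o(t)}$, proves (a).

**Part (b).** All distributions here are on $A$. Since $\kappa>1$, the supremum defining $\Psi_\kappa$ is attained. Define the *tilt* of $\nu$ to be $Q_s$, where $s=0$ if $h(0)\le\lambda$, and $h(s)=\lambda$ otherwise. We need two facts about tilts.

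First, if $K(P\|\nu)$ is finite and at most $\lambda$, then
$$\Psi_\kappa(P)\le ye^{K(P\|\nu)},\quad\text{with equality only if $P$ is the tilt of $\nu$.} \tag{3.6}$$
To see this, let $s$ attain the supremum for $P$. Then
$$\Psi_\kappa(P)=(y+s)e^{K(P\|\nu)-K(P\|Q_s)}-\kappa s\le ye^{K(P\|\nu)}-\big(\kappa-e^{K(P\|\nu)}\big)s.$$
This gives the inequality. Equality requires that $P=Q_s$ and that either $s=0$ or $h(s)=\lambda$.

Second, every $P$ is the tilt of a distribution $\nu$ with the same support, for which equality holds in (3.6). Again let $s$ attain the supremum, and take $\nu$ proportional to $P(dx)/(1+s+x)$, so that $P=Q_s$. If $\kappa=\infty$, then $s=0$ and the claim follows. Otherwise, the derivative at $s$ of the expression being maximized is $e^{h(s)}-\kappa$. Hence $h(s)\le\lambda$, with equality if $s>0$, and the claim follows again.

We also use the method of types [3, Section 11.1]. Samples in $A^t$ have at most $(t+1)^{|A|}$ empirical distributions, or types. The probability of type $P$ under $\nu$ lies between $(t+1)^{-|A|}e^{-tK(P\|\nu)}$ and $e^{-tK(P\|\nu)}$. Since the rule is symmetric, we may write $L_t(P)$.

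Suppose that types $P_t$ converge to $P$ along a subsequence of levels. We claim that, along this subsequence,
$$\limsup L_t(P_t)^{1/t}\le\Psi_\kappa(P). \tag{3.7}$$
Take $\nu$ from the second fact. There are distributions $\tilde\nu$ with support $A$, arbitrarily close to $\nu$, such that $K(P\|\tilde\nu)<\lambda$. Indeed, by convexity, replacing $\nu$ with $(1-\varepsilon)\nu+\varepsilon P$ multiplies the relative entropy by at most $1-\varepsilon$, and a further small perturbation gives full support. By (F1),
$$V_t(\tilde\nu)\ge n_te^{-tK(P\|\tilde\nu)+o(t)}L_t(P_t).$$
Lemma 3.1 now bounds the left side of (3.7) by $\tilde y e^{K(P\|\tilde\nu)}$, where $\tilde y$ is the mean of $Y$ under $\tilde\nu$. Letting $\tilde\nu\to\nu$ proves (3.7).

For the reverse inequality, take $\nu$ from the second fact applied to $Q$. Let $N_t(P)$ count the visits to $\nu$ at level $t$ whose sample has type $P$. Applying (F3) to $\sum_PN_t(P)e^{tK(P\|\nu)}$ shows that eventually
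$$N_t(P)\le t^2(t+1)^{|A|}n_te^{-tK(P\|\nu)}\quad\text{for every type }P.$$
By Lemma 3.1, almost surely there are infinitely many levels $t$ with types $P_t$ such that $N_t(P_t)L_t(P_t)\ge n_ty^te^{o(t)}$.

Fix an outcome with both properties, and pass to a subsequence along which $P_t\to P$. Since $N_t(P_t)\ge1$, we have $K(P\|\nu)\le\lambda$. Moreover,
$$ye^{K(P\|\nu)}\le\liminf L_t(P_t)^{1/t}\le\Psi_\kappa(P),$$
where the second inequality is the deterministic statement (3.7). By (3.6), equality holds throughout and $P$ is the tilt of $\nu$. Thus $P=Q$, which proves (b). ∎

**Remark 3.1.** This proof also explains two qualifications in Theorem 2.1.

First, let $\kappa<\infty$, and replace (2.1) at odd levels by the smaller quantity $\prod_j(1+R_j)$. The bound (3.5) still holds, and the even levels supply the lower bound, so the rule remains universal. But $r_t^{\mathrm A}\to\mu^*$ along odd $t$ by [12]. Thus the lower limit cannot always be replaced by a limit.

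Second, rewards in $[0,1]$ have $h(0)\le\ln2$. If $2<\kappa<\infty$, the lower bound above uses only $s=0$ and so applies to $\prod_j(1+R_j)$. This rule is therefore optimal for such rewards at all these patiences, and part (b) of Theorem 2.1 does not extend to every pair of patiences.

### 3.3. Proof of Theorem 2.3

**Sufficiency.** In case (a), let $t_k$ be the level of the $k$th visit. Since $k>n_{t_k-1}$ when $t_k>1$, we have $t_k=o(\ln k)$. Let $B_k$ and $H_k$ be the numbers of pulls which this visit gives to bad and good arms, respectively. Their second moments are at most $C^{t_k}=k^{o(1)}$ for some constant $C$. By Kolmogorov's strong law, the partial sums of each sequence differ from their expectations by $o(k)$ almost surely. Also,
$$\mathrm E[B_{k+1}]\le t_k+1+(a+cb)^{t_k+1},\qquad\mathrm E[H_k]\ge\mathrm P(\mu_I>g)(a+cg)^{t_k}\to\infty.$$
Hence $\sum_{j\le k+1}B_j/\sum_{j\le k}H_j\to0$, and the policy is optimal.

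In case (b), fix $b'\in(b,g)$. We need a uniform version of the Hsu–Robbins theorem [7]. For a bad arm with reward $X$, truncation at $t$ and the fourth moment inequality give
$$\mathrm P\Big(\sum_{j\le t}R_j>tb'\Big)\le t\,\mathrm P(X>t)+\frac{16t\,\mathrm E[\min(X,t)^4]+3t^2(\mathrm E[X^2])^2}{t^4(b'-b)^4}.$$
Both $\sum_{t<x}t$ and $\sum_tt^{-3}\min(x,t)^4$ are at most a constant times $x^2$. The sum over $t$ of the right side is therefore bounded uniformly over bad arms. Since $n_t$ is bounded, eventually every visit to a bad arm at level $t$ has $T_t\le(ae^{cb'})^t$. By the law of large numbers and (F2), good arms eventually receive at least $(ae^{cg})^{t-\sqrt t}$ pulls through level $t$. The policy is again optimal.

**Necessity.** Suppose that the rule is universal, and consider constant arms $0\le x<x'$. If $f(x')\le\max(1,f(x))$, a visit to $x'$ is at most twice as long as a visit to $x$ at the same level. By symmetry, $U_t(x')\le2U_t(x)$ with probability at least $\frac12$, contradicting optimality. Thus $f$ is strictly increasing, and $f>1$ on $(0,\infty)$.

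For a reward $X$ whose distribution $\nu$ has finite support, define
$$w(\nu)=\inf\{u>1:\mathrm P(U_t(\nu)\ge n_tu^t)\to0\}.$$
Optimality implies that $w(\nu)\le w(\nu')$ whenever $\nu$ has a smaller mean than $\nu'$. We also have
$$e^{\mathrm E[\ln f(X)]}\le w(\nu)\le\max(1,\mathrm E[f(X)]). \tag{3.8}$$
The upper bound is Markov's inequality. For the lower bound, let $1<u<e^{\mathrm E[\ln f(X)]}$. The proportion of visits at level $t$ which select $\nu$ and have $T_t\ge u^t$ has mean tending to $\frac12$. It therefore exceeds $\frac14$ with probability bounded away from 0, and so $w(\nu)\ge u$.

In particular, $w(x)=f(x)$ for $x>0$. It follows that $f(x)\le\mathrm E[f(X)]$ whenever $0<x<\mathrm E[X]$. Taking $X$ on two points on either side of $x$, and letting its mean decrease to $x$, shows that $f$ is convex. Being also increasing, $f$ is continuous on $[0,\infty)$, and $f(0)\ge1$. Comparison with constant arms on both sides of the mean now gives
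$$w(\nu)=f(\mathrm E[X])\quad\text{when }\mathrm E[X]>0. \tag{3.9}$$

*Case 1: $\limsup n_t^{1/t}>1$.* If $X$ is confined to a small enough neighborhood of any given positive point, then
$$\frac{\mathrm E[f(X)^2]}{(\mathrm E[f(X)])^2}<\limsup n_t^{1/t}.$$
By Chebyshev's inequality, $V_t(\nu)\ge\frac14n_t(\mathrm E[f(X)])^t$ with probability tending to 1 along a subsequence. Then (3.8) and (3.9) give $\mathrm E[f(X)]=f(\mathrm E[X])$. Thus $f$ is locally affine, and so $f(x)=a+cx$ with $a\ge1$ and $c>0$.

Suppose that $n_t\le C^t$ along a subsequence, for some finite $C\ge1$. Pair the constant arm 1 with the arm $\nu$ whose reward $X$ is $M$ with probability $2/M$, and 0 otherwise. For $0<\theta<1$, we have $\mathrm E[f(X)^\theta]\to a^\theta$ as $M\to\infty$. We can therefore choose $\theta$ close to 1 and then $M$ large so that
$$\beta:=C^{1/\theta-1}(\mathrm E[f(X)^\theta])^{1/\theta}<a+c.$$
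Let $Z_t$ be the sum of the products over all visits to $\nu$ through level $t$. Subadditivity of $u\mapsto u^\theta$ gives $\mathrm E[Z_t^\theta]\le tn_t(\mathrm E[f(X)^\theta])^t$. Along the subsequence, Markov's inequality gives
$$U_t(\nu)\le t^2n_t+t^{2/\theta}n_t\beta^t$$
with probability at least $1-1/t$. But $U_t(1)\ge\frac12n_t(a+c)^t$ with probability at least $\frac12$. Since $\nu$ has mean 2, this contradicts optimality. Hence $n_t^{1/t}\to\infty$.

*Case 2: $n_t^{1/t}\to1$.* Let $X$ have finite support, and let $\varepsilon>0$. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually every visit to this arm at level $t$ has $\ln T_t\le t(\mathrm E[\ln f(X)]+\varepsilon)$. The lower bound in (3.8) is thus an equality. By (3.9), $\ln f$ is affine, so $f(x)=ae^{cx}$ with $a\ge1$ and $c>0$.

Suppose that $n_t$ is unbounded. Choose integers $m_1\ge5$ and $m_{j+1}\ge2m_j$ with $n_{m_j}\ge2^j$. Let $X=4m_j$ with probability $2^{-j}m_j^{-2}$ for $j\ge1$, and let $X=0$ otherwise. Then $\mathrm E[X]<1$ and $\mathrm E[X^2]=16$. Pair this arm with the constant arm 1.

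There are at least $2^jm_j$ visits at levels in $[m_j,2m_j)$. Each has the reward $4m_j$ in its sample with probability at least $1/(2^{j+2}m_j)$. By the second Borel–Cantelli lemma, infinitely many levels $t$ contain a visit to the inferior arm with $T_t\ge a^te^{2ct}$. The superior arm receives at most $a^te^{ct+o(t)}$ pulls through level $t$, which contradicts optimality. Hence $n_t$ is bounded. ∎

### 3.4. Proof of Theorem 2.4

Fix $b'\in(b,g)$, put $\beta=1+b'$ and $\gamma=1+g$, and let $\bar R$ be the truncated average in the rule. For a bad arm, Hoeffding's inequality and the bound $T_t\le e^{\alpha(t)M_t}$ give
$$\mathrm E[T_t^2\,\mathbf 1\{\bar R>b'\}]\le\exp\Big\{\frac{2t}{M_t^3}-\frac{2t(b'-b)^2}{M_t^2}\Big\}.$$
This is bounded in $t$, since $M_t\to\infty$. As $\alpha(t)/\ln t\to\infty$, the length of a visit to a bad arm is at most $C\beta^{\alpha(t)}$ plus an excess term with uniformly bounded second moment.

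Call a visit a *success* if its arm is good and $\bar R\ge g$. By the law of large numbers and dominated convergence, successes have probability at least some $p>0$ at all large levels. A success at level $t$ lasts at least $\gamma^{\alpha(t)}$ pulls. The renewal-reward formula now proves the claim for Policy A.

For Policy B($n$), Kolmogorov's strong law shows that the excess terms of the first $k$ visits total $O(k)$ almost surely. Ignore finitely many initial visits, and discard successes independently at random so that each visit is a success with probability exactly $p$. Let the $i$th success be visit $k_i$, at level $\tau_i$, and put
$$Z_i=k_{i+1}-k_i,\qquad\xi_i=Z_i\beta^{\alpha(Z_i)},\qquad W_i=\sum_{j\le i}\gamma^{\alpha(\tau_j)}.$$
The $Z_i$ are i.i.d. geometric, and $Z_i$ is independent of $k_1,\dots,k_i$. Since $\alpha(t)=o(t)$, the $\xi_i$ have finite variance.

The visits between $k_i$ and $k_{i+1}$ have levels at most $\tau_i+Z_i$. The function $\alpha$ is nondecreasing and subadditive. Apart from excess terms, these visits therefore give at most $C\beta^{\alpha(\tau_i)}\xi_i$ pulls to bad arms.

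If the $i$th success is the $m$th one at level $t$, then $W_i\ge m\gamma^{\alpha(t)}$. Consequently,
$$\sum_i\Big(\frac{\beta^{\alpha(\tau_i)}}{W_i}\Big)^2\le\sum_t\Big(\frac\beta\gamma\Big)^{2\alpha(t)}\sum_m\frac1{m^2}<\infty.$$
The martingale with increments $\beta^{\alpha(\tau_i)}(\xi_i-\mathrm E[\xi_i])/W_i$ is thus bounded in $L^2$ and converges almost surely. Since $\sum_{j\le i}\beta^{\alpha(\tau_j)}=o(W_i)$, Kronecker's lemma gives
$$\sum_{j\le i}\beta^{\alpha(\tau_j)}\xi_j=o(W_i)\quad\text{almost surely}.$$
The excess terms contribute $O(k_{i+1})=O(i)=o(W_i)$. Bad arms therefore receive $o(W_i)$ pulls through visit $k_{i+1}$, while good arms receive at least $W_i$ pulls through visit $k_i$. This proves the theorem. ∎
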